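\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sort}{\operatorname{sort}}
\newcommand{\F}{\mathbb{F}}

\title{A Sublinear Shuffle Step\\ for Algebraic MapReduce Jobs with Fixed Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a MapReduce computation is usually identified with the number $H$ of intermediate pairs that pass through its shuffle steps.
Greiner and Jacob supported this view with tight bounds in the parallel external memory model (PEM), under the assumption that values cannot be subtracted.
We show that with subtraction even a single scan of the intermediate data can be undercut by a polynomial factor, whatever the pattern of the keys.

Consider a job with a constant number $\ell$ of rounds whose keys are fixed in advance.
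Its initial map functions are arbitrary, and each reducer forms a linear combination of its values, or the product of two values, in a commutative ring.
For every $\gamma>0$ there is a $c=c(\ell,\gamma)>0$ such that every such job with at most $H^{1-\gamma}$ inputs and outputs can be executed in $O(1)$ rounds, by tasks that handle at most $H^\gamma$ elements each, with only $O(H^{1-c})$ elements communicated in total.
The program is non-uniform, local computation is not charged, and $c$ is very small.
The result covers the product of a vector with any fixed sparse matrix of polynomial average degree.
For polynomially many vectors and polynomial memory it yields a uniform external memory algorithm.
Lower bounds show that the saving is lost if subtraction is forbidden, if the reducers are opaque, or if the memory is subpolynomial.
\end{abstract}

\section{Introduction}
The MapReduce framework~\cite{DG04} confines the communication of a parallel program to one operation, the shuffle step.
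In many applications this step handles far more data than the program reads or returns.
One iteration of page rank, for instance, starts and ends with a number per vertex but shuffles a number per edge.
Combiners and careful partitioning help when the graph has locality.
On a sparse random graph they achieve almost nothing, and it seems unavoidable that essentially every intermediate value is moved.

Greiner and Jacob~\cite{GJ11} made this precise in the parallel external memory (PEM) model with $P$ processors and blocks of size $B$.
They determined the complexity of shuffling $H$ pairs for several types of map and reduce functions.
For sparse patterns it is at least the scanning cost $H/(PB)$, even if the pairs are generated on demand, the reducers only add, and the program is tailored to the pattern.
Their argument is carried out in a semiring.
Most sums that occur in applications, however, are taken in a ring.

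In this paper we show that the difference matters by a polynomial factor.
The saving does not come from special patterns, and it is not limited to one round or to linear reducers.

\paragraph{MapReduce jobs}
Fix a commutative ring with unit.
A \emph{job} is a directed acyclic multigraph without isolated vertices.
Its sources are the \emph{mappers}.
Mapper $j$ has an input $x_j$, and an edge $e$ leaving it carries a ring element $f_e(x_j)$, where $f_e$ is an arbitrary function.
All other vertices are \emph{reducers}.
A \emph{sum reducer} forms a linear combination, with fixed coefficients, of the values on any number of incoming edges.
A \emph{product reducer} multiplies the values on its two incoming edges.
A reducer puts its result on all of its outgoing edges, and the results of the sinks are the outputs.

The edges are the intermediate pairs.
Hence keys are fixed in advance, and only values depend on the input.
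We write $H$ for the number of edges and $N$ for the number of mappers and outputs together.
The \emph{depth} $\ell$, the length of a longest path, is the number of rounds.
The product of a sparse matrix $(a_{ij})$ with a vector is the job of depth one in which the edge from $j$ to $i$ carries $a_{ij}x_j$.
Sparse tensor contractions of fixed order, and more generally all systems of polynomials of bounded degree, are jobs of constant depth with $O(1)$ edges per monomial.

\paragraph{Related work}
The external memory model is due to Aggarwal and Vitter~\cite{AV88}, and its parallel version to Arge et al.~\cite{AGNS08}.
Models of MapReduce in which the data of a worker is bounded by a power of the input size were studied in~\cite{KSV10,GSZ11}.
Bender et al.~\cite{BBFJV10} analysed the I/O-complexity of sparse matrix vector multiplication over semirings.
Greiner and Jacob treated the product with a dense matrix~\cite{GJ10} and the parallel setting~\cite{GJ11}.
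These lower bounds hold for non-uniform programs.

Coding has been applied to the shuffle step by Li et al.~\cite{LMYA18}.
They evaluate every map function on $r$ servers and save a factor $r$ on a network where a multicast costs as much as one message.
Prakash et al.~\cite{PRPA18} obtain this factor for random graphs and show that it is optimal when each reducer has to recover all of its values.
Multicast coding is combined with linear aggregation in~\cite{LMA18}.
In the PEM model every recipient of a message pays for reading it, and replicating the input is charged as well.

More recently, the network coding conjecture was refuted (see~\cite{ZLL26,LLL26}).
Building on a circuit from OpenAI's work on integer multiplication, Li, Li and Liu~\cite{LLL26} reduce the logarithmic factor of external integer sorting when the memory holds few blocks.
A shuffle step based on sorting still costs at least a scan.
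The algorithm of~\cite{DS26} multiplies a sparse $n\times n$ matrix with $\sqrt n$ vectors in $O(n^{2-\beta}+Hn^{1/2-\beta})$ operations over a field of characteristic zero, for some $\beta>0$.
This gains on the direct method once $H$ exceeds $n^{3/2-\beta}$.
We do not save arithmetic, but our saving in communication applies to a single vector and to every $H\ge n^{1+\Omega(1)}$.

Our main tool comes from matrix rigidity~\cite{Val77}.
Pudl\'ak, R\"odl and Sgall~\cite{PRS97} showed that permutations can be realised by a restricted set of direct connections together with a sublinear number of shared parities.
Decompositions of structured matrices into a sparse and a low-rank part, with polynomial savings, were found by Alman and Williams~\cite{AW17}, Dvir and Edelman~\cite{DE19} and Alman~\cite{Alm21}.
Lemma~\ref{lem:split} is a statement of this known kind, and its proof follows the idea of~\cite{Alm21}.
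Theorem~\ref{thm:few} uses a code-based partition of Alon, Moitra and Sudakov~\cite{AMS12}.

\paragraph{Our contribution}
Let $\ell$ and $\gamma>0$ be constants.
We show that every job of depth $\ell$ with $N\le H^{1-\gamma}$ can be replaced by $O(1)$ MapReduce rounds with reducer size $H^\gamma$ and $O(H^{1-c})$ intermediate pairs in total (Theorem~\ref{thm:main}).
In the PEM model, with internal memory $M\ge H^\gamma$ and $PB\le H^{1-\gamma}$, this gives $O(H^{1-c}/(PB))$ parallel I/Os.
To our knowledge, no bound below the scanning cost was known for general sparse patterns and such small memories, even for one matrix vector product.

The construction first routes the job through a constant number of regular all-to-all exchanges.
These exchanges are never executed.
For each of them we store only a polynomially smaller \emph{sketch}, which is the low-rank part of a decomposition as above.
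The difficulty is that a sketch is defined in terms of data that we cannot afford to produce.
We compute each sketch directly from the inputs and the earlier sketches.
Parameters that decrease from one exchange to the next ensure that each sketch is copied much less often than its small size permits.

The exponent $c$ obtained in this way is tiny.
For one round of sums on few processors with large memories we also give a simpler scheme with a large saving (Theorem~\ref{thm:few}).
If all degrees are at most $k\le N^{1/6}$ and $P\le N^\theta$ with $\theta\le1/20$, it communicates $O(N(\log k+k^{O(\theta\log(1/\theta))}))$ elements instead of $kN$.

As in the lower bounds of~\cite{GJ11}, a program may depend on the job, and map functions are evaluated without I/O.
When a sparse matrix is applied to $w\ge BH^\gamma$ vectors and $M\ge BH^\gamma$, the cost of reading the matrix and constructing the program is amortised.
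For $N\le H^{1-\gamma}$ we then obtain an ordinary deterministic algorithm with $O(H^{1-c}w/B)$ I/Os (Corollary~\ref{cor:uniform}).

Finally, we show that the main result needs subtraction, knowledge of what the reducers compute, and polynomial memory (Theorems~\ref{thm:scan} and~\ref{thm:generic}).

\paragraph{Outline}
Section~\ref{sec:pem} fixes the model, and Section~\ref{sec:tasks} relates it to programs that are organised in rounds.
The algorithms are presented in Section~\ref{sec:upper}.
The lower bounds are stated in Section~\ref{sec:lower} and proved in Appendix~\ref{app:lower}.

\section{The parallel external memory model}
\label{sec:pem}
A PEM machine~\cite{AGNS08} has $P$ processors, each with an initially empty internal memory of $M\ge3B$ cells.
They share an external memory that is divided into blocks of $B$ cells.
In one parallel I/O every processor reads or writes one block.
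Reads may be concurrent and writes are exclusive.
A cell holds one \emph{element}, which is an input or a ring element.
The inputs are given contiguously in external memory, and the outputs have to be written there.

A \emph{program} is a fixed sequence of operations that may depend on the job but not on the inputs.
In internal memory it can copy elements, evaluate $f_e$ on the corresponding input, and add, subtract and multiply ring elements and constants.
These operations are exact and free of charge.

We use one known result~\cite[Section~4]{GJ11}.
For $P\le V/B$, any permutation of $V$ elements can be carried out with $O(\sort(V))$ parallel I/Os, where
\[
 \sort(V)=\frac{V}{PB}\max\Bigl\{1,\log_d\frac VB\Bigr\}+\log P,
 \qquad d=\max\Bigl\{2,\min\Bigl\{\frac MB,\frac V{PB}\Bigr\}\Bigr\}.
\]
Logarithms without a base are binary.
In the upper bounds, instances are assumed to be sufficiently large.

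\section{A comparison to MapReduce rounds}
\label{sec:tasks}
A \emph{task program} consists of rounds, and a round consists of independent tasks.
A task reads inputs and elements written in earlier rounds.
Each element that it writes is either a copy of an input it has read, or a fixed polynomial in the ring elements it has read and the values $f_e(x_j)$ of the inputs it has read.
The \emph{volume} of the program is the total number of elements read and written, counted with repetitions.
The program has \emph{size} at most $m$ if every task reads at most $m$ and writes at most $m$ elements, and no element is read by more than $m$ tasks.

Each round is a MapReduce round with reducer size $m$: the map step addresses an element to the tasks that read it, and the tasks are the reduce functions.
The volume bounds the total number of intermediate pairs in these rounds.

\begin{lemma}
\label{lem:sim}
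A task program with $O(1)$ rounds, size at most $m$ and volume at most $V$ can be executed with $O(\sort(V))$ parallel I/Os, provided that $M\ge m+2B+O(1)$ and $P\le V/\max\{B,m\}$.
\end{lemma}
\begin{proof}
We keep all elements in an array of length $O(V)$.
In each round, one parallel scan creates a copy of each element for every task that reads it.
A permutation groups these copies by task.
As $m\le V/P$, the tasks can be divided into $P$ contiguous groups of volume $O(V/P)$.
A processor loads its tasks one at a time and evaluates each polynomial monomial by monomial in $O(1)$ further cells.
It writes the results to blocks of its own, which wastes at most $PB\le V$ cells per round.
\end{proof}

\section{Upper bounds for the shuffle step}
\label{sec:upper}
We first provide two building blocks.
One reduces arbitrary data movement to a regular operation, and the other decomposes this operation.

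\paragraph{Exchanges}
Let $K=2^b$ and $\Sigma=\F_2^b$.
Consider a set of \emph{nodes} $z\in\Sigma^r$, each with $Kh$ \emph{slots} labelled $(s,\nu)\in\Sigma\times\{1,\dots,h\}$.
A \emph{line} in direction $p\in\{1,\dots,r\}$ is a set of $K$ nodes that differ only in the digit $z_p$.
The \emph{exchange} in direction $p$ moves, for all $z$, $s$ and $\nu$, the content of slot $(s,\nu)$ of node $z$ to the same slot of the node obtained by adding $s$ to $z_p$.
On a fixed line and for a fixed label $(s,\nu)$, it acts as the $K\times K$ permutation matrix $X_s$ of the map $u\mapsto u+s$.

The next lemma is the classical routing argument for Clos and Bene\v s networks~\cite{Ben65}.

\begin{lemma}
\label{lem:route}
Every permutation of the $K^{r+1}h$ slots is a composition of $4r$ exchanges and of permutations within nodes.
\end{lemma}
\begin{proof}
A permutation of a set $\Sigma\times A$ defines a $K$-regular bipartite multigraph on two copies of $A$, with an edge for each point.
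By K\H onig's theorem it has a proper edge colouring with colour set $\Sigma$.
The permutation can therefore be done in three steps: replace the $\Sigma$-coordinate of each point by its colour, permute $A$ separately for each colour, and set the $\Sigma$-coordinate to its final value.
Applying this to the $r$ digits in turn gives $2r$ permutations that each change only one digit, and one permutation within nodes.

A permutation that changes only $z_p$ becomes a permutation within nodes when it is conjugated with the swap of $z_p$ and $s$.
This swap is
\[
 (z_p,s)\mapsto(z_p,s+z_p)\mapsto(s,s+z_p)\mapsto(s,z_p).
\]
The middle map is an exchange and the other two act within nodes.
\end{proof}

\paragraph{Splitting an exchange}
Up to a correction of low rank, $X_s$ only combines positions that are close to each other.
We need the notion of closeness to be independent of $s$, and all coefficients to be integers.

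\begin{lemma}
\label{lem:split}
For every $\eta\in(0,1]$ there is an $\varepsilon=\varepsilon(\eta)\in(0,\eta]$ with the following property.
For every $K=2^b$ there is a set $W\subseteq\Sigma$ with $0\in W$ and $|W|\le K^\eta$ such that every $X_s$ can be written as
\[
 X_s=S_s+F_sG_s
\]
with integer matrices, where $S_s[u,v]=0$ unless $u+v\in W$, and $G_s$ has at most $12K^{1-\varepsilon}$ rows.
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1/2]$ with binary entropy $\eta$, and put $\varepsilon=\delta^2/18\le\eta$.
Let $W$ be the set of vectors of Hamming weight at most $\delta b$.
Then $|W|\le2^{\eta b}$.

The matrix $X_s$ is a Kronecker product of $b$ factors.
Each is the $2\times2$ identity or
\[
 \begin{pmatrix}0&1\\1&0\end{pmatrix}
 =\begin{pmatrix}1&1\\0&1\end{pmatrix}
  \begin{pmatrix}1&0\\-1&1\end{pmatrix}
  \begin{pmatrix}-1&1\\0&1\end{pmatrix}.
\]
Hence $X_s=A_1A_2A_3$, where $A_1$ and $A_3$ are Kronecker products of upper triangular matrices and $A_2$ is a Kronecker product of lower triangular matrices.
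If $A_i[u,v]\ne0$, then one of the supports of $u$ and $v$ contains the other.
Their Hamming distance is then the difference of their weights.

Call a vector \emph{typical} if its weight differs from $b/2$ by at most $\delta b/6$.
By Hoeffding's inequality, the number $a$ of other vectors is at most $2Ke^{-\delta^2b/18}\le2K^{1-\varepsilon}$.
Let $A_i'$ be $A_i$ with all rows and columns that are not typical set to zero.
Non-zero entries of $A_i'$ join vectors at distance at most $\delta b/3$, so $S_s=A_1'A_2'A_3'$ has the required support.

The difference $A_i-A_i'$ is supported on $a$ rows and $a$ columns.
It is therefore the product of a $K\times2a$ and a $2a\times K$ integer matrix.
Consequently
\[
 X_s-S_s=(A_1-A_1')A_2A_3+A_1'(A_2-A_2')A_3+A_1'A_2'(A_3-A_3')
\]
is a product $F_sG_s$ of integer matrices with inner dimension $6a\le12K^{1-\varepsilon}$.
\end{proof}

\subsection*{Algorithms}
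Table~\ref{tab:overview} compares the bounds in the case of a single round.
The full assumptions are given in the theorems.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|l|}
\hline
Setting & Parallel I/Os & \\
\hline\hline
Subtraction, memory $H^\gamma$ & $O\bigl(\frac{H^{1-c}}{PB}\bigr)$ & Theorem~\ref{thm:main}\\
\hline
Subtraction, $P\le N^\theta$, large memory & $O\bigl(\frac{N}{PB}(\log k+k^{O(\theta\log(1/\theta))})\bigr)$ & Theorem~\ref{thm:few}\\
\hline\hline
Addition only, or opaque reducers & $\Omega\bigl(\frac{H}{PB}\bigr)$ & Theorem~\ref{thm:scan}\\
\hline
Subtraction, generic real matrix & $\Omega\bigl(\frac{N+H/M}{PB}\bigr)$ & Theorem~\ref{thm:generic}\\
\hline
\end{tabular}
\caption{One round with $H$ pairs, $N$ inputs and outputs, and degrees at most $k$.}
\label{tab:overview}
\end{table}

\subsubsection*{Small memories and several rounds}

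\begin{theorem}
\label{thm:main}
For every $\ell\ge1$ and $\gamma\in(0,1)$ there is a $c>0$ such that the following holds for every job of depth at most $\ell$ with $N\le H^{1-\gamma}$, over every commutative ring.
\begin{itemize}
\item[(i)] The job has a task program with $O(1)$ rounds, size at most $H^\gamma$ and volume $O(H^{1-c})$.
\item[(ii)] If $M\ge H^\gamma$ and $PB\le H^{1-\gamma}$, it has a PEM program with $O(H^{1-c}/(PB))$ parallel I/Os.
\end{itemize}
The hidden constants depend only on $\ell$ and $\gamma$.
\end{theorem}

The proof takes up the following five paragraphs.
Put $D=2^\ell$, and let $K$ be the largest power of two with $K^{D+4}\le H^\gamma$.
Then $\lambda=\lceil\log_KH\rceil=O(1)$ and $N\le H/K$.

\paragraph{Normalisation}
We replace each mapper of degree $g$ by $\lceil g/K\rceil$ mappers of degree at most $K$ that have the same input.
This leaves at most $N+H/K\le2H/K$ mappers.
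Their copies of the inputs are made by $K$-ary trees of tasks, with $O(\lambda)$ rounds and volume $O(H/K)$.

Next, we bound the degrees of the reducers by $K$ and arrange the job in layers.
A vertex whose longest path from a mapper has length $i$ is put into layer $(2\lambda+1)i$.
A large sum is split into a $K$-ary tree within the preceding $\lambda$ layers.
A large out-degree is served by a $K$-ary tree of identity reducers within the following $\lambda$ layers.
Further identity reducers make every edge join consecutive layers and bring all outputs to the last layer.
The new job has $O(1)$ layers and $H'=O(H)$ edges, with $H'\ge H$.
At most $\ell$ of its layers contain product reducers.

Let $r$ be maximal with $K^{r+1}\le2H'$, and let $h=\lceil8H'/K^{r+1}\rceil$.
Then
\[
 1\le r=O(1),\qquad 4\le h\le4K,\qquad 8H'\le K^{r+1}h\le10H'.
\]
We place the vertices of each layer on the nodes $\Sigma^r$.
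A vertex needs one slot per incident edge, hence at most $2K$ slots, and a node has $Kh\ge4K$ slots.
Greedy packing leaves at most one used node less than half full.
It therefore uses at most $4H'/(Kh)+1\le K^r$ nodes.

Initially, the slots of a node contain the values emitted by its mappers, and zeros.
Carrying the values along the edges to the next layer is a permutation of the slots, which we decompose by Lemma~\ref{lem:route}.
The job thus becomes a sequence of $T=O(1)$ exchanges, with a \emph{local step} before and after each of them.
A local step replaces the contents of the slots of each node by polynomials in these contents.
Only layers with product reducers are non-linear, so the product of the degrees of all local steps is at most $D$.
At the end, each output is in a known slot.
We call this sequence the \emph{reference computation}.
It only serves to define the elements that our program computes.

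\paragraph{Sketches}
Let $\varepsilon_0=1$, and for $t=1,\dots,T$ put
\[
 \eta_t=\varepsilon_{t-1}/4,\qquad\varepsilon_t=\varepsilon(\eta_t).
\]
We split exchange $t$ by Lemma~\ref{lem:split} with parameter $\eta_t$.
Let $p(t)$ be its direction.
Let $W_t\subseteq\Sigma^r$ be the set $W$ of the lemma, placed in digit $p(t)$ with zeros elsewhere.
For $0\le i\le t$ define the sumset $W_{i,t}=W_{i+1}+\dots+W_t$, where $W_{t,t}=\{0\}$.
Since $\eta_{t+1}\le\eta_t/4$, we have $\sum_{t>i}\eta_t\le\frac43\eta_{i+1}=\varepsilon_i/3$.
Hence
\begin{equation}
\label{eq:spread}
 |W_{i,t}|\le K^{\varepsilon_i/3}.
\end{equation}

We now define elements of \emph{levels} $0,\dots,T+1$.
Each of them \emph{touches} certain nodes.
\begin{itemize}
\item Level $0$ consists of the inputs of the mappers. Each touches the node of its mapper.
\item For $1\le t\le T$, level $t$ is the \emph{sketch} of exchange $t$.
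Take a line in direction $p(t)$ and a label $(s,\nu)$.
Let $v$ be the vector of the $K$ contents of this slot along the line, just before exchange $t$ of the reference computation.
The entries of $G_sv$ are elements of level $t$, and they touch all nodes of the line.
\item Level $T+1$ consists of the outputs. Each touches the node at which it ends up.
\end{itemize}
There are $K^{r-1}$ lines in a direction and $Kh$ labels, and $G_sv$ has at most $12K^{1-\varepsilon_t}$ entries.
Together with the bound on the number of mappers, this shows that the number $n_i$ of elements of level $i$ satisfies
\begin{equation}
\label{eq:count}
 n_i=O(HK^{-\varepsilon_i})\quad(0\le i\le T),\qquad n_{T+1}\le H/K.
\end{equation}

\paragraph{Description of slots}
We introduce a variable for each sketch element and for each map value $f_e(x_j)$.
The latter has level $0$ and touches the node of its mapper.

\begin{lemma}
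\label{lem:local}
At any point of the reference computation at which exactly $t$ exchanges have been performed, the content of each slot of each node $z$ is given by a fixed polynomial of degree at most $D$.
Every variable of this polynomial has a level $i\le t$ and touches a node of $z+W_{i,t}$.
\end{lemma}
\begin{proof}
We use induction over the steps, and bound the degree by the product of the degrees of the local steps so far.
Initially, a slot of $z$ contains zero or a map value of a mapper at $z$.
A local step introduces no new variable at any node, and it multiplies the degree by at most its own degree.

For exchange $t$ we have $X_sv=S_sv+F_s(G_sv)$.
At node $z$, the first term is a linear combination of slots of the nodes $z+w$ with $w\in W_t$.
By induction, their variables of level $i$ touch $z+w+W_{i,t-1}\subseteq z+W_{i,t}$.
The second term is a linear combination of variables of level $t$ that touch $z$.
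Neither term exceeds the current degree bound.
\end{proof}

\paragraph{Tasks}
Suppose that levels $0,\dots,t$ are available, where $0\le t\le T$.
We compute level $t+1$ in two rounds.
An element $y$ of level $t+1$ is a linear combination of slots of the nodes that it touches, taken after exactly $t$ exchanges.
We substitute the polynomials of Lemma~\ref{lem:local} and group the monomials by the set $I$ of levels that occur in them.
This gives
\[
 y=\sum_{I\subseteq\{0,\dots,t\},\ |I|\le D}y_I .
\]
There are $O(1)$ such sets $I$.

Fix one of them.
Let $Z\subseteq\Sigma^r$ be the subgroup of vectors that vanish outside the digits $p(i)$ with $i\in I\cup\{t+1\}$ and $1\le i\le T$.
Then $|Z|\le K^{D+1}$.
For an element whose level is in $I\cup\{t+1\}$, all nodes that it touches belong to one coset of $Z$.
We say that the element \emph{lies} in this coset.

For every coset $Q$ we create a task.
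For each $i\in I$, it reads all elements of level $i$ that lie in one of the cosets $Q+w$ with $w\in W_{i,t}$.
It writes $y_I$ for each element $y$ of level $t+1$ that lies in $Q$.
Every monomial of such a $y_I$ stems from a slot of a node $z\in Q$.
By Lemma~\ref{lem:local}, its variables of level $i$ touch $z+W_{i,t}$, so the task has read what it needs.
The tasks for all $I$ and $Q$ form the first round.
In the second round, one task per element $y$ adds the $O(1)$ parts $y_I$.
By induction over $t$, the program computes all levels and in particular the outputs.

\paragraph{Volume and size}
For fixed $t$ and $I$, each $y_I$ is written once, and an element of level $i\in I$ is read by at most $|W_{i,t}|$ tasks.
By~\eqref{eq:spread} and~\eqref{eq:count}, the reads of level $i$ have volume
\[
 n_i\,|W_{i,t}|=O\bigl(HK^{-2\varepsilon_i/3}\bigr).
\]
There are $O(1)$ triples $(t,I,i)$, and the $\varepsilon_i$ decrease.
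The whole program therefore has volume $O(HK^{-2\varepsilon_T/3})$.
Now $T$ is bounded in terms of $\ell$ and $\gamma$, so $\varepsilon_T$ is at least a positive constant.
As $K>\frac12H^{\gamma/(D+4)}$, the volume is $O(H^{1-c})$ for some $c=c(\ell,\gamma)>0$.

Of any level in $I\cup\{t+1\}$, at most $12\,|Z|\,Kh\le48K^{D+3}$ elements lie in a given coset.
A task thus reads at most $48DK^{D+3+1/3}$ elements and writes at most $48K^{D+3}$.
An element is read by $O(K)$ tasks, including those of the copy trees.
For large $H$ all these numbers are at most $K^{D+4}\le H^\gamma$.
This proves~(i).

For~(ii), apply~(i) with $\gamma/2$ in place of $\gamma$, and decrease the resulting exponent $c'$ to at most $\gamma/2$.
We obtain size $m=H^{\gamma/2}$ and a volume bound $V=\Theta(H^{1-c'})$ with $V\ge PBm$.
Moreover $M-2B\ge H^\gamma/3$.
Lemma~\ref{lem:sim} applies and gives $O(\frac V{PB}\log H)=O(H^{1-c'/2}/(PB))$ parallel I/Os.
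Taking the smaller of the two exponents completes the proof of Theorem~\ref{thm:main}.\qed

\subsubsection*{Few processors}
Each application of Lemma~\ref{lem:split} roughly squares the exponent, so the constant $c$ above is doubly exponentially small in $T$.
With large memories, a single sketch consisting of plain sums is enough, and the saving is much greater.

\begin{theorem}
\label{thm:few}
Consider a job of depth one with only sum reducers, in which all degrees are at most $k$, where $2\le k\le N^{1/6}$.
Let $P\le N^\theta$ with $0<\theta\le1/20$.
For some
\[
 V=O\Bigl(N\bigl(\log k+k^{O(\theta\log(1/\theta))}\bigr)\Bigr),
\]
the job has a task program with $O(1)$ rounds, volume at most $V$ and size at most $V/P$.
If $M\ge2V/P$ and $B\le\sqrt N$, it takes $O(V/(PB))$ parallel I/Os.
All hidden constants are absolute.
\end{theorem}
\begin{proof}
We absorb the coefficients into the map functions, so that reducers form plain sums.
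Put
\[
 \kappa=\lceil\log k\rceil,\quad\sigma=\lceil5\theta\kappa\rceil,\quad R=\kappa+\sigma,\quad
 q=\lceil P^{1/\sigma}\rceil,\quad n=q^R,\quad\Lambda=\sum_{i\le\sigma}\binom Ri .
\]
If $\sigma=1$ then $\Lambda=O(\log k)$.
Otherwise $\sigma\le10\theta\kappa$, and $\Lambda\le(eR/\sigma)^\sigma=k^{O(\theta\log(1/\theta))}$ because $R/\sigma\le1+1/(5\theta)$.
It therefore suffices to achieve $V=\Theta(N\Lambda)$.
We also have $\Lambda\ge2^\sigma$ and
\[
 n^2\le4^RP^{2R/\sigma}\le4(2k)^{5/2}N^{2\theta+2/5}=O(N^{11/12}).
\]

\emph{Addresses.}
Give every mapper and reducer an independent uniform address in $\mathbb Z_q^R$.
The \emph{type} of a pair is $(\alpha,\beta)$, where $\alpha$ is the address of its mapper and $\beta$ that of its reducer.
The pairs split into $k$ matchings, and within a matching their types are independent and uniform.
By Chernoff's bound and a union bound, we can fix the addresses so that each is used at most $2N/n$ times and each type has at most $2kN/n^2$ pairs.

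\emph{Classes.}
The following grouping is essentially that of~\cite{AMS12}.
Let $C\subseteq\F_2^R$ be a maximal linear code of minimum distance at least $\sigma$.
Every vector is within distance $\sigma-1$ of $C$, so $|C|\ge2^R/\Lambda\ge2^\sigma k/\Lambda$.
Put $g=\lceil2kN/(n^2|C|)\rceil$.
Assign the pairs of type $(\alpha,\beta)$ to distinct \emph{places} $(\alpha,\beta,u,\nu)$ with $u\in C$ and $1\le\nu\le g$.
A codeword $u'$ acts on the places by adding $u'$ to $u$ and by swapping the digits of $\alpha$ and $\beta$ in the support of $u'$.
This action is free, and we call its orbits \emph{classes}.
Their number is $n^2g\le2N\Lambda/2^\sigma+n^2\le3N\Lambda/2^\sigma$.

Write $v_e$ for the value of a pair $e$ and $[e]$ for the set of pairs in its class.
The output of reducer $i$ is
\begin{equation}
\label{eq:classes}
 \sum_{e\text{ into }i}\ \sum_{e'\in[e]}v_{e'}\;-\;\sum_{e\text{ into }i}\ \sum_{e'\in[e]\setminus\{e\}}v_{e'} .
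\end{equation}

\emph{The second term.}
The places of $e$ and $e'\in[e]\setminus\{e\}$ differ by a non-zero codeword.
Hence the mapper of $e'$ and the reducer of $e$ have addresses that agree on some set $J$ of $\sigma$ positions.
Assign the summand to one such $J$.
For each $J$ and each $a\in\mathbb Z_q^J$, a task reads the inputs whose address equals $a$ on $J$.
For each reducer whose address equals $a$ on $J$, it writes the sum of the summands assigned to $J$.
These tasks have size at most $2N/q^\sigma\le2N/P$ and total volume $O(N\Lambda)$.

\emph{The first term.}
Call the first $\sigma$ digits of an address its prefix.
In a class, $\alpha$ takes at most $2^\sigma$ different prefixes, and so does $\beta$.
Adding a fixed vector to both addresses of all places permutes the classes.
Thus every prefix occurs for $\alpha$ in the same number of classes, which is at most $3N\Lambda/q^\sigma$, and likewise for $\beta$.
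For each prefix, a task reads the inputs with this prefix and writes their contribution to each of the classes in which it occurs for $\alpha$.
One task per class adds its at most $2^\sigma$ contributions.
For each prefix, a task then reads the totals of the classes in which it occurs for $\beta$, and writes the first term of~\eqref{eq:classes} for the reducers with this prefix.

A last task per reducer performs the at most $\Lambda$ subtractions.
Altogether the volume is $O(N\Lambda)$ and the size is $O(N\Lambda/P)$, so we can take $V$ to be a large constant times $N\Lambda$.
For $B\le\sqrt N$ and $M\ge2V/P$ we have $d=V/(PB)\ge N^{9/20}$.
Hence $\sort(V)=O(V/(PB))$, and Lemma~\ref{lem:sim} gives the I/O bound.
\end{proof}

\subsubsection*{Several vectors}
So far, the coefficients of the tasks were part of the program.
If the same matrix is applied to many vectors, we can afford to compute them and to read them from external memory.
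Here a cell may also hold an index.

\begin{corollary}
\label{cor:uniform}
For every $\gamma\in(0,1)$ there are a $c>0$ and a deterministic single-processor algorithm for the following task.
Given a matrix $A$ over a commutative ring as a list of its $H$ non-zero entries, and a dense matrix $X$ with $w$ columns in row major layout, compute $AX$.
If $A$ has at most $H^{1-\gamma}$ rows and columns and $\min\{M,w\}\ge BH^\gamma$, the algorithm uses $O(H^{1-c}w/B)$ I/Os, including all preprocessing.
\end{corollary}
\begin{proof}
Consider the job of depth one whose map functions are identities and whose reducers have the entries of $A$ as coefficients.
Apply Theorem~\ref{thm:main}(i) with a small constant $\gamma'<\gamma$, and put $m=H^{\gamma'}$.
Every task is a linear map, given by a matrix with at most $m^2$ entries.

The program can be constructed in $O(Hm^{a})$ steps, where $a$ is an absolute constant.
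The edge colourings of Lemma~\ref{lem:route} are found by repeated splitting along Euler tours, because $K$ is a power of two.
The matrices of Lemma~\ref{lem:split} are explicit.
Each of the $O(H)$ linear forms of Lemma~\ref{lem:local} has $O(K^4)$ terms and is obtained by following the proof of that lemma.
For sufficiently small $\gamma'$ the construction thus takes $O(H^{1+\gamma/2})$ steps.
Even at $O(1)$ I/Os per step, this is $O(H^{1-\gamma/2}w/B)$.

We now run the program with rows of length $w$ in place of elements.
For each task we load its matrix and stream through the rows that it reads and writes.
This needs $O(m^2+mB)\le M$ cells.
Since $m^2\le w/B$, the cost is $O(w/B)$ I/Os per unit of volume.
\end{proof}

Over semirings, sufficiently sparse matrices require $\Omega(Hw/B)$ I/Os in the worst case; see~\cite{GJ10} for square $X$.

\section{Lower bounds for the shuffle step}
\label{sec:lower}
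We now examine which assumptions of Theorem~\ref{thm:main} are needed.
The proofs use the segment argument of Hong and Kung~\cite{HK81} and are given in Appendix~\ref{app:lower}.

We consider two further types of programs for a single round.
Both are non-uniform, evaluate map functions for free, and have to be correct for all map functions.
An \emph{additive} program computes plain sums of integers, and addition is its only arithmetic operation.
In a program with \emph{opaque reducers}, map values are symbols of a finite alphabet with at least two letters, and arbitrary coding is permitted.
That is, a processor may store in a cell any symbol that is a function of the symbols in its memory and of the map values of the inputs in its memory.
However, a reducer can only be evaluated by a processor that holds all of its values, and the resulting output can only be copied and moved.

\begin{theorem}
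\label{thm:scan}
Let $k\ge1$ and $3M\le n/k^2$.
There is a pattern with $n$ mappers, $n$ reducers and $kn/7\le H\le kn$ pairs on which every additive program, and every program with opaque reducers, needs $\Omega(H/(PB))$ parallel I/Os.
\end{theorem}

The additive case is the scanning part of the bound in~\cite{GJ11}.
We include it to show that free map functions and non-uniformity alone give no saving.
For instance, with $k=M=\lceil n^{1/4}\rceil$ and $PB\le n$, both Theorem~\ref{thm:scan} and Theorem~\ref{thm:main} (with $\gamma=1/6$) apply to the same pattern.
The opaque case shows that our program gains by not delivering the individual values to the reducers.

The last bound holds for all programs of Section~\ref{sec:pem} and for every pattern.

\begin{theorem}
\label{thm:generic}
Let $A$ be a real matrix whose $H$ non-zero entries are algebraically independent over $\mathbb Q$, and which has $N$ non-empty rows and columns in total.
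Every program that computes $Ax$ with additions, subtractions, multiplications and arbitrary real constants needs at least $\max\{N,H/(18M)\}/(PB)$ parallel I/Os.
\end{theorem}

For such matrices and $PB\le H^{1-\Omega(1)}$, Theorems~\ref{thm:main} and~\ref{thm:generic} give an exact criterion.
The scanning cost $H/(PB)$ can be undercut by a polynomial factor if and only if both $M$ and $H/N$ are $H^{\Omega(1)}$.
The positions of the non-zero entries play no role in this criterion.

\section{Conclusion}
We have shown that the amount of intermediate data is not the communication cost of an algebraic MapReduce job with fixed keys and constantly many rounds.
If this data exceeds input and output by a polynomial factor, any polynomial amount of memory yields a polynomial saving.
The semiring assumption in the known lower bounds for the shuffle step is therefore essential.

Several questions remain open.
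For small memories there is a wide gap between the volume $H^{1-c}$ and the lower bound $N+H/M$.
Our programs perform more arithmetic than the original job, and we have not studied their behaviour under rounding.
Finally, we do not know whether a similar saving is possible when the keys depend on the input.

\appendix
\section{Lower bounds}
\label{app:lower}

\paragraph{Description of programs}
Consider a program with $\tau$ parallel I/Os, and let $\mu=\min\{M,\tau B\}$.
We cut the run of each processor into \emph{segments} of $\lceil\mu/B\rceil$ I/Os, of which the last may be shorter.
The total number of segments is at most
\begin{equation}
\label{eq:segments}
 P\,(\tau B/\mu+1)\le2P\tau B/\mu .
\end{equation}
A segment \emph{receives} the elements that are in internal memory at its start or are read during it.
It \emph{releases} the elements that it writes or leaves in internal memory for a following segment.
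A segment receives at most $3\mu$ elements and releases at most $3\mu$.
For $\mu=M$ this holds because both numbers are at most $2M+B$.
For $\mu=\tau B$, each processor has only one segment, and it starts with an empty memory.

\subsection*{Additive programs and opaque reducers}

\begin{lemma}
\label{lem:pattern}
For $n\ge k^2$ there is a pattern with $n$ mappers, $n$ reducers and $kn/7\le H\le kn$ pairs in which, for every $1\le m\le n/k^2$, any $m$ mappers and $m$ reducers are joined by fewer than $8m$ pairs.
\end{lemma}
\begin{proof}
Take the union of $k$ independent random perfect matchings.
Any $8m$ given edges at the mappers all end in a given set of $m$ reducers with probability at most $(m/n)^{8m}$.
For $m\le n/k^2$ we have $km/n\le\sqrt{m/n}$.
The claim thus fails for this $m$ with probability at most
\[
 \binom nm^2\binom{km}{8m}\Bigl(\frac mn\Bigr)^{8m}
 \le\Bigl(\Bigl(\frac{en}m\Bigr)^2\Bigl(\frac{ekm}{8n}\Bigr)^8\Bigr)^m
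 \le\Bigl(\frac{e^{10}}{8^8}\Bigr)^m<100^{-m}.
\]
These bounds sum to less than one.
By the case $m=1$, merging parallel edges leaves at least $kn/7$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scan}]
We use the pattern of Lemma~\ref{lem:pattern}, and note that $3\mu\le n/k^2$.

\emph{Additive programs.}
Nothing can cancel, so a sum that runs into an output contains values of only that reducer.
For each pair $e$, choose an evaluation of $f_e$ that runs into an output, and charge $e$ to the segment in which it takes place.
This segment receives the input of the mapper of $e$, and it releases a partial sum of the reducer of $e$.
The pairs charged to a segment therefore join at most $3\mu$ mappers with at most $3\mu$ reducers, and there are fewer than $24\mu$ of them.
By~\eqref{eq:segments}, $H\le48P\tau B$.

\emph{Opaque reducers.}
Charge the pairs of a reducer to the segment that creates its final output.
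This output is released, so a segment is charged for at most $3\mu$ reducers.
Fewer than $24\mu$ of their pairs come from inputs that the segment receives.
Fix all map values of these inputs.
The values of the remaining charged pairs can still be chosen freely in the alphabet, and the segment recovers all of them from at most $3\mu$ received symbols.
Hence there are at most $3\mu$ such pairs.
By~\eqref{eq:segments}, $H\le54P\tau B$.
\end{proof}

\subsection*{Generic matrices}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The input of each non-empty column has to be read, and the output of each non-empty row has to be written.
Hence $P\tau B\ge N$.

Every element is a polynomial in $x$, and we consider its gradient at $x=0$.
By the chain rule, the gradient of a released element is a real linear combination of the gradients of the elements that its segment has received up to that moment.
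This involves at most $9\mu^2$ coefficients per segment.
By induction over time, all entries of the gradients of the outputs belong to the ring generated by these coefficients.
These gradients are the rows of $A$, so this ring contains $H$ algebraically independent numbers.
It therefore has at least $H$ generators, and~\eqref{eq:segments} gives
\[
 H\le9\mu^2\cdot2P\tau B/\mu\le18P\tau BM .\qedhere
\]
\end{proof}

\end{document}
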